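\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\LARGE \bf Optimal Consensus Time from Rest for Networked Incrementally Negative-Imaginary Systems, up to Constant Factors in Time, Gain and Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far consensus of heterogeneous negative-imaginary (NI) systems with free body motion can be accelerated by redesigning their output strictly negative-imaginary (OSNI) edge controllers. The plants are translation invariant and start at rest. We give a lower bound on the settling time of every protocol with bounded feedthrough and a nonnegative, initially bounded energy. For incrementally NI plants, a single first-order controller meets this bound on every connected graph, without a model of the plants or the graph. The match holds up to the controller's time constant and factors in time, gain and amplitude that depend only on the required accuracy. For linear plants, the bound is given by a singular value of the network transfer function on the positive real axis. We also show that, without the incremental property, no protocol has such a guarantee.
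\end{abstract}

\section{INTRODUCTION}
Negative-imaginary (NI) systems theory \cite{lanzon} exploits the energy balance of structures whose force inputs and position outputs are colocated. It was extended to linear systems with poles at the origin in \cite{mabrok} and to nonlinear systems in \cite{ghallab}. Its use for the consensus of heterogeneous linear agents was developed in \cite{wang}.

Shi, Petersen and Vladimirov \cite{shi} proposed a consensus protocol for nonlinear NI plants with free body motion. An output strictly negative-imaginary (OSNI) controller with direct feedthrough is placed on each edge of an undirected graph. Their result is asymptotic, and in their example the convergence slows down so much that it is plotted against logarithmic time. Later work addresses power networks \cite{chen}, converse theorems \cite{khong} and absolute stability \cite{manchester}. To our knowledge, two questions have not been answered. How fast can a protocol of this kind be on a given network? How much of that speed is lost if the plants are unknown?

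Consensus speed is well studied for integrator agents. With fixed symmetric linear feedback, a chain of $N$ double integrators has a stability margin of order $N^{-2}$. Asymmetric gains remove this deterioration \cite{hao}, but they lie outside the framework of \cite{shi}. Discrete-time averaging can be completed in a time linear in $N$ if $N$ is approximately known \cite{olshevsky}. These results depend on a known, simple agent model.

In this work, we answer both questions for translation invariant plants that start at rest and are incrementally NI. This class contains the strictly proper linear NI plants of any order, flexible structures with monotone nonlinear friction, and the cubic integrators of \cite{shi}. We associate with the network a time $\tau(\kappa,R)$, where $\kappa$ bounds the feedthrough and $R$ is the initial disagreement. No protocol whose energy is nonnegative, and initially at most $\kappa R^2/2$, settles sooner (Theorem~\ref{th:lower}). For linear plants, $\tau$ is determined up to constants in time and gain by one singular value (Theorem~\ref{th:linear}). The main result, Theorem~\ref{th:main}, provides a controller with time constant $\theta$ that reduces any disagreement $r$ to $\delta r$, and keeps it there, within time
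\begin{equation*}
C_\delta\max\{\tau(\kappa/C'_\delta,\,C''_\delta r),\ \theta\}.
\end{equation*}
Neither the controller nor the constants depend on the plants or the graph. The constants are explicit powers of $\lceil10/\delta\rceil$ times numerical factors; they are large and have not been optimised. Theorem~\ref{th:impossible} shows that no such statement holds for the full class of plants in \cite{shi}.

The damping mechanism in our controller is classical. It is Reid's hysteretic spring \cite{reid,caughey}, which has also been studied in oscillator chains \cite{bountis}, combined with a dashpot and a series spring. Nonsmooth NI controllers appear in \cite{higs}. Comparing an uninformed strategy with an informed one that has fewer resources is the resource augmentation idea of \cite{sleator}. This work differs from those above in that one controller is compared with the best protocol for each individual network, whose dynamics may be nonlinear and of arbitrary order. The comparison rests on an inequality between the impulse of one motion and the displacement of another (Lemma~\ref{lem:cross}). Its proof combines monotonicity with time shifts, as is done for a different purpose in \cite{zames}.

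Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $a_+=\max\{a,0\}$. The median of three real numbers is $\operatorname{med}(\cdot,\cdot,\cdot)$. The infimum of the empty set is $\infty$. Throughout, $0<\delta\le1/2$.

Graph Theory Preliminaries: The graph is undirected and connected, with $N\ge2$ nodes and $l$ edges. Let $\mathcal Q\in\mathbb R^{l\times N}$ be its incidence matrix for some orientation. We write $B=\mathcal Q\otimes I_m$, denote the range of $B$ by $\mathcal R$, and let $P$ be the orthogonal projection onto $\mathcal R$. Note that $B^TP=B^T$.

\section{A LOWER BOUND ON THE CONSENSUS TIME}
\label{sec:lower}
Consider $N$ heterogeneous translation invariant plants
\begin{equation}\label{eq:plant}
H_{pi}:\quad \dot z_i=f_i(z_i,u_i),\qquad \dot y_i=v_i(z_i,u_i),
\end{equation}
where $u_i,y_i\in\mathbb R^m$ are the input and output, and the internal state $z_i$ may be absent. The functions $f_i,v_i$ are locally Lipschitz and vanish at the origin, and bounded inputs do not cause finite escape. A plant is \emph{at rest} if $z_i=0$.

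{\bf Assumption A}: Every solution of (\ref{eq:plant}) starting at rest satisfies $\int_0^tu_i^T\dot y_i\,dt'\ge0$ for all $t\ge0$.

This holds if the plant is nonlinear NI in the sense of \cite{shi}, that is, $\dot V_i\le u_i^T\dot y_i$ with $V_i\ge0$, and $V_i$ vanishes at rest. For the main result, we use its incremental version.

{\bf Assumption B}: Any two solutions of (\ref{eq:plant}) starting at rest satisfy $\int_0^t(u_i-\tilde u_i)^T(\dot y_i-\dot{\tilde y}_i)\,dt'\ge0$ for all $t\ge0$.

Taking $\tilde u_i=0$ shows that Assumption B implies Assumption A. Assumption B holds for a strictly proper linear plant $G_i(s)$ with $sG_i(s)$ positive real. It also holds for $\dot y=\phi(u)$ and for
\begin{equation*}
M\ddot q+\phi(\dot q)+Kq=C^Tu,\qquad \dot y=C\dot q,
\end{equation*}
where $\phi$ is monotone, $\phi(0)=0$, $M=M^T>0$ and $K=K^T\ge0$. In the last case, the quadratic energy of the difference of two solutions is a storage function.

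Stack the plant inputs and outputs as $U_p$ and $Y_p$. As in \cite{shi}, the disagreement is $e=BY_p\in\mathcal R$, and edge forces $F$ act through $U_p=B^TF$. A \emph{motion} is a pair $(F,e)$ produced from rest by a piecewise continuous $F$. Its displacement, impulse and work are
\begin{gather*}
\Delta e(t)=e(t)-e(0),\\
\mathcal I(t)=\int_0^tF\,dt',\qquad A(t)=\int_0^tF^T\dot e\,dt'.
\end{gather*}
Since $F^T\dot e=U_p^T\dot Y_p$, Assumption A gives $A(t)\ge0$. A motion can be extended to earlier times by $F=0$ and $\dot e=0$. Hence, Assumption B gives
\begin{equation}\label{eq:inc}
\int_{-\infty}^t(F-\tilde F)^T(\dot e-\dot{\tilde e})\,dt'\ge0
\end{equation}
for any two motions, even if they start at different times.

The controller on the $k$-th edge is
\begin{equation*}
H_{ck}:\quad \dot x_k=f_{ck}(x_k,e_k),\qquad F_k=h_k(x_k)+D_ke_k,
\end{equation*}
where $f_{ck}$ is locally Lipschitz, $h_k$ is $C^1$ and $D_k=D_k^T$. Static controllers are allowed. The controller is OSNI \cite{shi} if $\dot V_{ck}\le e_k^T\dot h_k-\epsilon_k\|\dot h_k\|^2$ for some $C^1$ function $V_{ck}(x_k)\ge0$ and some $\epsilon_k>0$. Let $x_c$ and $\Pi$ be the stacked vectors of the $x_k$ and $h_k$, let $D=\operatorname{diag}\{D_k\}$, and define the controller energy
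\begin{equation*}
W_c(x_c,e)=\sum_{k=1}^lV_{ck}(x_k)-e^T\Pi-\frac12e^TDe.
\end{equation*}

\begin{definition}\label{def:adm}
A protocol consists of OSNI edge controllers and a rule assigning $x_c(0)$ to $e(0)$. It is \emph{admissible with gain $\kappa>0$} if $\|D\|\le\kappa$, $W_c\ge0$ whenever $e\in\mathcal R$,
\begin{equation}\label{eq:init}
W_c(x_c(0),e(0))\le\tfrac12\kappa\|e(0)\|^2,
\end{equation}
and its closed-loop solutions from rest exist for all $t\ge0$. Its \emph{settling time} $T_\delta(r)$ is the infimum of all $T$ such that every solution from rest with $\|e(0)\|=r$ satisfies $\|e(t)\|\le\delta r$ for all $t\ge T$.
\end{definition}

If the plant storage functions vanish at rest, then $W_c\ge0$ follows from the positive definiteness hypothesis in Theorem 2 of \cite{shi}. Condition (\ref{eq:init}) excludes precharged controllers. It holds for $x_c(0)=0$ if $V_{ck}$ and $h_k$ vanish at the origin. The controllers may have any order and may be designed using the exact network model.

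\begin{definition}\label{def:tau}
The \emph{transfer time} $\tau(\kappa,R)$ is the infimum of all $T$ with the following property. For every $a\in\mathcal R$ with $\|a\|=R$, there is a motion on an interval $[0,t_*]$, $t_*\le T$, such that
\begin{equation}\label{eq:feas}
\|F\|\le\kappa R,\quad A\le\tfrac12\kappa R^2,\quad a^T\Delta e(t_*)\le-\tfrac12R^2,
\end{equation}
where the first two inequalities hold on the whole interval.
\end{definition}

Thus, $\tau$ is the time that a centralised open-loop input needs to remove half of the disagreement along one direction, at a single instant. Nothing is required of the other directions or of later times.

\begin{theorem}\label{th:lower}
Suppose Assumption A is satisfied. Then every admissible protocol with gain $\kappa$ satisfies
\begin{equation}\label{eq:budget}
A(t)+\frac{\|PF(t)\|^2}{2\kappa}\le\frac12\kappa\|e(0)\|^2
\end{equation}
along its solutions from rest, and $T_\delta(R)\ge\tau(\kappa,R)$ for all $R>0$.
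\end{theorem}
\begin{IEEEproof}
The OSNI inequalities and the symmetry of $D$ give $\dot W_c\le-F^T\dot e$. Hence, $W_c+A\le\kappa\|e(0)\|^2/2$ by (\ref{eq:init}). The function $W_c$ is quadratic in $e$, with gradient $-F$ and Hessian $-D$. Since $e+PF/\kappa\in\mathcal R$, we have
\begin{equation*}
0\le W_c(x_c,e+PF/\kappa)\le W_c(x_c,e)-\frac{\|PF\|^2}{2\kappa}.
\end{equation*}
This proves (\ref{eq:budget}). Now let $e(0)=a$ with $\|a\|=R$. The input $PF$ produces the same displacement and work as $F$. By (\ref{eq:budget}) and $A\ge0$, it satisfies the first two conditions in (\ref{eq:feas}). The third holds for any $t_*>T_\delta(R)$, because then $a^Te(t_*)\le R^2/2$.
\end{IEEEproof}

For linear plants, let $G(s)=B\operatorname{diag}\{G_i(s)\}B^T$. For real $\sigma>0$, define
\begin{align*}
\lambda(\sigma)&=\min\{\|G(\sigma)b\|:\ b\in\mathcal R,\ \|b\|=1\},\\
t_G(\kappa)&=\inf\{T>0:\ \kappa\lambda(1/T)\ge1\}.
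\end{align*}

\begin{theorem}\label{th:linear}
Suppose each $G_i(s)$ is real rational and strictly proper, with $sG_i(s)$ positive real. Then, for all $\kappa,R>0$,
\begin{equation*}
t_G(24\kappa)\le\tau(\kappa,R)\le2\,t_G(\kappa/4).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $T>\tau(\kappa,R)$ and $\sigma=1/T$. Choose $a\in\mathcal R$ with $\|a\|=R$ and $\|G(\sigma)a\|=\lambda(\sigma)R$. Take a motion satisfying (\ref{eq:feas}) with $t_*\le T$, and put $b=-4\kappa a$.

Fix $t\in[0,t_*]$. As a second motion, apply $\tilde F(t')=b\exp(\sigma(t'-t))$ from rest at time $-L$. Apart from a possible impulse at zero, the impulse response of the proper positive real matrix $sG(s)$ is bounded. Therefore,
\begin{equation*}
\dot{\tilde e}(t')=\sigma G(\sigma)\tilde F(t')+O(\exp(-\sigma L))
\end{equation*}
uniformly on $[-L,t]$. The work of this motion up to time $t$ tends to $b^TG(\sigma)b/2$ as $L\to\infty$. In this limit, (\ref{eq:inc}) and (\ref{eq:feas}) give
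\begin{align*}
\zeta(t)&:=\int_0^t\exp(\sigma(t'-t))\,b^T\dot e(t')\,dt'\\
&\le A(t)+\tfrac12b^TG(\sigma)b+\kappa R\|G(\sigma)b\|\\
&\le\kappa R^2\left(\tfrac12+12\kappa\lambda(\sigma)\right).
\end{align*}
Since $\dot\zeta+\sigma\zeta=b^T\dot e$ and $\sigma t_*\le1$, we obtain
\begin{align*}
2\kappa R^2\le b^T\Delta e(t_*)&=\zeta(t_*)+\sigma\int_0^{t_*}\zeta\,dt\\
&\le\kappa R^2(1+24\kappa\lambda(\sigma)).
\end{align*}
Hence, $24\kappa\lambda(1/T)\ge1$, which proves the lower bound.

For the upper bound, suppose $\kappa\lambda(\sigma)\ge4$. Take any $a\in\mathcal R$ with $\|a\|=R$, and apply $F=-\kappa e$ with $e(0)=a$. Then $A+\kappa\|e\|^2/2=\kappa R^2/2$. Thus, $\|e\|\le R$ and the first two conditions in (\ref{eq:feas}) hold. The Laplace transform $\hat e(\sigma)\in\mathcal R$ satisfies $(I+\kappa G(\sigma))\sigma\hat e(\sigma)=a$. As $G(\sigma)+G(\sigma)^T\ge0$, we have
\begin{equation*}
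\|(I+\kappa G(\sigma))b\|\ge\kappa\|G(\sigma)b\|\ge4\|b\|,\qquad b\in\mathcal R.
\end{equation*}
It follows that $\sigma a^T\hat e(\sigma)\le R^2/4$. If $a^Te>R^2/2$ throughout $[0,2/\sigma]$, then
\begin{equation*}
\sigma a^T\hat e(\sigma)\ge\left(\tfrac12-\tfrac32\exp(-2)\right)R^2>R^2/4,
\end{equation*}
which is a contradiction. Hence, $\tau(\kappa,R)\le2/\sigma$.
\end{IEEEproof}

\section{A MODEL-FREE PROTOCOL THAT MEETS THE BOUND}
\label{sec:upper}
First, we relate two arbitrary motions of the same network. The following lemma implies that, if some small input displaces the network far, then no motion with little work and little displacement can have a large impulse in that direction.

\begin{lemma}\label{lem:cross}
Suppose Assumption B is satisfied. Let $(F,e)$ and $(\tilde F,\tilde e)$ be motions on $[0,t_1]$ and $[0,t_2]$ whose works never exceed $E$ and $\tilde E$, respectively. Then
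\begin{equation*}
\mathcal I(t_1)^T\Delta\tilde e(t_2)+\tilde{\mathcal I}(t_2)^T\Delta e(t_1)\le(t_1+t_2)(E+\tilde E).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For $s\in[-t_2,t_1]$, delay the second motion by $s$ and apply (\ref{eq:inc}) up to the time $c(s)=\min\{t_1,t_2+s\}$. Since $c(s)\in[0,t_1]$ and $c(s)-s\in[0,t_2]$, this gives
\begin{equation*}
\int_{-\infty}^{c(s)}\big[F(t)^T\dot{\tilde e}(t-s)+\tilde F(t-s)^T\dot e(t)\big]dt\le E+\tilde E.
\end{equation*}
Integrate over $s\in[-t_2,t_1]$ and replace $s$ by the variable $t'=t-s$. The integrand vanishes if $t<0$ or $t'<0$, and the remaining domain is exactly $(t,t')\in[0,t_1]\times[0,t_2]$. The two double integrals factor into the stated products.
\end{IEEEproof}

Now we define the controller. Its parameters are $\kappa,\theta>0$, $0<\gamma\le1/6$ and a leakage $\eta\ge0$. For each scalar component $e_j$ of $e$, $j=1,\cdots,lm$, it has one state $\xi_j$:
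\begin{equation}\label{eq:ctrl}
\begin{aligned}
\theta\dot\xi_j&=d_j+\eta p_j,\qquad \xi_j(0)=e_j(0),\\
F_j&=\kappa\xi_j-\kappa e_j,
\end{aligned}
\end{equation}
where $w_j=e_j-\xi_j$ and
\begin{equation*}
p_j=w_j-\gamma\xi_j,\qquad d_j=w_j-\operatorname{med}(\gamma\xi_j,w_j,\xi_j).
\end{equation*}
The initialisation uses only the local measurement and makes the initial force zero. For $\eta=0$, the state is frozen while $w_j$ lies between $\gamma\xi_j$ and $\xi_j$. The controller therefore pulls weakly towards consensus and resists motion away from it strongly.

Recall the controller assumptions of \cite{shi}. Assumption II requires $e_k^TF_k\le-c\|e_k\|^2$ in steady state, for some $c>0$. Assumption III requires that $h_k$ is constant (zero) on an interval exactly when the state is. Assumption IV requires that a constant (zero) state forces a constant (zero) input.

\begin{lemma}\label{lem:ctrl}
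The controller (\ref{eq:ctrl}) is globally Lipschitz and OSNI, with
\begin{equation}\label{eq:Wc}
W_c=\tfrac12\kappa(\|w\|^2+\gamma\|\xi\|^2).
\end{equation}
It satisfies Assumptions II and III of \cite{shi}, and also Assumption IV if $\eta>0$. Under Assumption A, it is admissible with gain $\kappa$, and each solution from rest with $\|e(0)\|=r$ satisfies
\begin{gather}
\|\xi\|\le r,\quad\|w\|\le\sqrt\gamma\,r,\quad A\le\tfrac12\kappa\gamma r^2,\label{eq:bounds}\\
\int_0^\infty\!\Big[\|d\|^2+(1-\gamma)\sum_j(\xi_jd_j)_++\eta\|p\|^2\Big]dt\le\frac{\theta\gamma r^2}{2}.\label{eq:loss}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The vector field is continuous and piecewise linear. Take $h_j=\kappa\xi_j$ and $V_j=\kappa(1+\gamma)\xi_j^2/2$. This gives (\ref{eq:Wc}) and $\dot V_j-e_j\dot h_j=-\kappa p_j\dot\xi_j$. The number $d_j$ lies between $0$ and $p_j$, so $p_j\dot\xi_j\ge\theta\dot\xi_j^2/(1+\eta)$. Hence, the controller is OSNI with $\epsilon=\theta/((1+\eta)\kappa)$.

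In steady state, $d_j=0$, so $w_j=c\xi_j$ with $c\in[\gamma,1]$. Then $e_jF_j\le-\kappa\gamma e_j^2/(1+\gamma)$, which is Assumption II. Assumption III is immediate. If $\eta>0$, a constant state forces $p_j=0$, that is, $e_j=(1+\gamma)\xi_j$. This gives Assumption IV.

The median equals $\xi_j$ if $\xi_jd_j>0$, equals $\gamma\xi_j$ if $\xi_jd_j<0$, and is zero if $\xi_j=0$. Therefore,
\begin{equation*}
p_jd_j=d_j^2+(1-\gamma)(\xi_jd_j)_+,
\end{equation*}
and $\theta p^T\dot\xi$ is the integrand in (\ref{eq:loss}). Differentiating (\ref{eq:Wc}) and using $w(0)=0$, we obtain
\begin{equation*}
W_c(t)+A(t)+\kappa\int_0^tp^T\dot\xi\,dt'=\tfrac12\kappa\gamma r^2.
\end{equation*}
The three terms on the left are nonnegative. This gives (\ref{eq:init}) and (\ref{eq:bounds}). In particular, $\xi$ and $F$ are bounded, so the solution exists for all time, and (\ref{eq:loss}) follows.
\end{IEEEproof}

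On a graph with cycles, large edge forces may cancel at the nodes. The next lemma shows that this cannot happen on average while $\xi$ is large and nearly constant.

\begin{lemma}\label{lem:avg}
Consider a solution of (\ref{eq:ctrl}) with $e(t)\in\mathcal R$. Let a bar denote the mean over $[t_0,t_0+S]$, and let $\omega$ be the maximum of $\|\xi(t)-\xi(t_0)\|$ on this interval. Then
\begin{equation*}
\gamma\|\xi(t_0)\|\le2X,\qquad X:=\|P\bar w\|+\overline{\|d\|}+\omega.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Write $\xi^0=\xi(t_0)$ and $\rho=\|P\bar w\|$. At each time, $w_j-d_j=c_j\xi_j$ with $c_j\in[\gamma,1]$. Hence,
\begin{equation*}
w^T\xi^0\ge\gamma\|\xi^0\|^2-\|\xi^0\|(\omega+\|d\|).
\end{equation*}
Averaging and using $\bar e=\bar w+\xi^0+(\bar\xi-\xi^0)$, we get
\begin{equation*}
\bar w^T\bar e\ge\|\bar w\|^2+\gamma\|\xi^0\|^2-\|\xi^0\|\big(\omega+\overline{\|d\|}\big)-\omega\|\bar w\|.
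\end{equation*}
Since $\bar e\in\mathcal R$, we also have $\bar w^T\bar e\le\rho(\|\bar w\|+\|\xi^0\|+\omega)$. Combining these inequalities and maximising over $\|\bar w\|$ gives
\begin{equation*}
\gamma\|\xi^0\|^2\le X\|\xi^0\|+\tfrac14(\rho+\omega)^2+\rho\omega\le X\|\xi^0\|+\tfrac12X^2.
\end{equation*}
If $X<\gamma\|\xi^0\|/2$, the right side is less than $(1/2+\gamma/8)\gamma\|\xi^0\|^2$, which is impossible.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\nu=\lceil10/\delta\rceil$, and apply the controller (\ref{eq:ctrl}) with $\gamma=\nu^{-2}$ to any plants (\ref{eq:plant}) satisfying Assumption B, on any connected graph. Let $H=\gamma\theta/\eta$, with $H=\infty$ if $\eta=0$, and define
\begin{equation}\label{eq:Tstar}
T_*(r)=\nu^6\max\left\{\tau\Big(\frac{\kappa}{25\nu^{16}},\,5\nu^7r\Big),\ \nu^4\theta\right\}.
\end{equation}
Then every solution from rest with $\|e(0)\|=r>0$ satisfies
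\begin{equation*}
\|e(t)\|\le\delta r\qquad\text{whenever } T_*(r)<t\le H.
\end{equation*}
In particular, $T_\delta(r)\le T_*(r)$ if $\eta=0$. If $\eta=0$, $\tau$ is finite for all positive arguments and $\dot e$ is bounded, then also $e(t)\to0$ as $t\to\infty$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: The controller state can hardly grow.} By (\ref{eq:bounds}), (\ref{eq:loss}) and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_j\int_0^H(2\xi_j\dot\xi_j)_+dt
&\le\frac{\gamma r^2}{1-\gamma}+\frac{2\eta r}{\theta}\int_0^H\|p\|\,dt\\
&\le\frac{\gamma r^2}{1-\gamma}+\sqrt2\,\gamma r^2\le3\gamma r^2,
\end{align*}
where the term containing $p$ is absent if $\eta=0$. The left side is the sum of the upward variations of the functions $\xi_j^2$. Consequently,
\begin{equation}\label{eq:ratchet}
\|\xi(t)\|^2\le\|\xi(t_0)\|^2+3\gamma r^2,\qquad t_0\le t\le H,
\end{equation}
and the total variations satisfy
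\begin{equation}\label{eq:var}
\sum_j\operatorname{Var}_{[0,H]}\xi_j^2\le r^2+6\gamma r^2\le2r^2.
\end{equation}
We also have
\begin{equation}\label{eq:osc}
(\xi_j(t)-\xi_j(t_0))^2\le2\operatorname{Var}_{[t_0,t]}\xi_j^2.
\end{equation}
Indeed, if the two values have the same sign, their squared difference is at most the absolute difference of their squares. Otherwise, $\xi_j$ passes through zero, and the variation is at least the sum of their squares.

\emph{Step 2: The projected impulse is small.} Let $\kappa',R>0$ and $S>\tau(\kappa',R)$. We claim that, for all $t_1\ge0$,
\begin{equation}\label{eq:impulse}
\|P\mathcal I(t_1)\|\le(t_1+S)\Big(\frac{\kappa\gamma r^2}{R}+\kappa'R\Big)+6\kappa'rS.
\end{equation}
Suppose $P\mathcal I(t_1)\ne0$, and apply Definition~\ref{def:tau} with $a=-RP\mathcal I(t_1)/\|P\mathcal I(t_1)\|$. This gives a motion on $[0,t_2]$, $t_2\le S$, with work at most $\kappa'R^2/2$ and
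\begin{equation*}
\mathcal I(t_1)^T\Delta\tilde e(t_2)\ge\tfrac12R\|P\mathcal I(t_1)\|,\qquad\|\tilde{\mathcal I}(t_2)\|\le\kappa'RS.
\end{equation*}
By (\ref{eq:bounds}), the closed-loop motion has work at most $\kappa\gamma r^2/2$ and $\|\Delta e\|\le3r$. Lemma~\ref{lem:cross} now yields (\ref{eq:impulse}).

\emph{Step 3: The controller state becomes small.} Fix a finite $t$ with $T_*(r)<t\le H$. Set
\begin{equation*}
n=\nu^6,\quad S=t/n,\quad g=5\nu^7,\quad R=gr,\quad\kappa'=\kappa\gamma/g^2.
\end{equation*}
Then $S>\tau(\kappa',R)$ and $S>\nu^4\theta$. Divide $[0,t]$ into $n$ intervals of length $S$. By (\ref{eq:var}), on one of them, say $[t_0,t_0+S]$, the variations sum to at most $2r^2/n$. On this interval, (\ref{eq:osc}) and (\ref{eq:loss}) give
\begin{equation*}
\omega\le\frac{2r}{\nu^3},\qquad\overline{\|d\|}\le r\sqrt{\frac{\theta\gamma}{2S}}\le\frac r{\nu^3}.
\end{equation*}
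Since $g\ge6$, (\ref{eq:impulse}) gives $\|P\mathcal I(t_1)\|\le(2n+3)\kappa\gamma rS/g$ for all $t_1\le t$. As $F=-\kappa w$, it follows that
\begin{equation*}
\|P\bar w\|=\frac{\|P\mathcal I(t_0+S)-P\mathcal I(t_0)\|}{\kappa S}\le\frac{(4\nu^6+6)r}{5\nu^9}\le\frac r{\nu^3}.
\end{equation*}
Thus, $X\le4r/\nu^3$ in Lemma~\ref{lem:avg}, and $\|\xi(t_0)\|\le8r/\nu$. By (\ref{eq:ratchet}) and (\ref{eq:bounds}),
\begin{equation*}
\|e(t)\|\le\|\xi(t)\|+\|w(t)\|\le(\sqrt{67}+1)r/\nu\le\delta r.
\end{equation*}

\emph{Step 4: Consensus.} Under the additional hypotheses, (\ref{eq:impulse}) gives
\begin{equation*}
\limsup_{t\to\infty}\|P\mathcal I(t)\|/t\le\kappa\gamma r^2/R+\kappa'R
\end{equation*}
for all $\kappa',R>0$. Hence, $P\mathcal I(t)/t\to0$. Together with (\ref{eq:loss}), (\ref{eq:var}) and (\ref{eq:osc}), this shows that $X\to0$ on the intervals $[t,2t]$. By Lemma~\ref{lem:avg}, $\xi(t)\to0$. The function $d$ is square integrable and uniformly continuous, so $d(t)\to0$. Finally, $\|e\|\le2\|\xi\|+\|d\|\to0$.
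\end{IEEEproof}

The boundedness of $\dot e$ is automatic for plants $\dot y=\phi(u)$. It also holds for the linear plants of Theorem~\ref{th:linear}, since by the positive real lemma the work bounds the state of a minimal realisation of $sG_i(s)$.

\begin{remark}
For $\eta=0$, the dead zone violates Assumption IV of \cite{shi}, which our proof does not use. A positive leakage restores that assumption. The bound is then proved only up to the time $H$, which can be made arbitrarily large without changing $T_*$.
\end{remark}

\begin{corollary}\label{cor:opt}
Suppose Assumption B is satisfied, and let $T'_{1/2}$ be the settling time of any admissible protocol with gain $\kappa/(25\nu^{16})$. Then the controller of Theorem~\ref{th:main} with $\eta=0$ satisfies
\begin{equation*}
T_\delta(r)\le\nu^6\max\{T'_{1/2}(5\nu^7r),\ \nu^4\theta\}.
\end{equation*}
For the linear plants of Theorem~\ref{th:linear}, the infimum $T^{\rm opt}_\delta$ of $\sup_{r>0}T_\delta(r)$ over all admissible protocols with gain $\kappa$ satisfies
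\begin{equation*}
t_G(24\kappa)\le T^{\rm opt}_\delta\le2\nu^6\,t_G\big(\kappa/(100\nu^{16})\big).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
The first claim combines Theorems~\ref{th:lower} and~\ref{th:main}. For the second, also use Theorem~\ref{th:linear} and let $\theta\to0$.
\end{IEEEproof}

\begin{remark}
Some change of gain in (\ref{eq:Tstar}) is necessary when $\delta\le1/5$, even if the plants are known. Take a single edge with $m=1$ and
\begin{equation*}
G_1(s)=G_2(s)=\frac12\Big(\frac{c}{s+1}+\frac\mu s\Big),\qquad\kappa c=1.1,
\end{equation*}
and let $\mu\downarrow0$. Here, $\Delta e=q+\mu\mathcal I$ with $\dot q=-q+cF$, and $A\ge q^2/(2c)$. For $\mu=0$, the input $F=-\kappa e$ drives $e$ to $e(0)/2.1$. By continuity, $\tau(\kappa,R)$ remains bounded.

Suppose an admissible protocol with gain $\kappa$ had $T_\delta(R)<T:=\mu^{-1/2}$. By (\ref{eq:budget}), $|F|\le\kappa R$. Hence, on $[T,2T]$, $q$ has a fixed sign and $(0.8-o(1))R\le|q|\le1.1R$. Averaging the equation for $q$ gives a time in this interval at which $|F|\ge(0.8-o(1))R/c$. At that time, (\ref{eq:budget}) requires $(0.64-o(1))(1/1.1+1/1.21)\le1$, which is false. Thus, $T_\delta(R)\ge\mu^{-1/2}$ for all such protocols when $\mu$ is small.
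\end{remark}

\section{AN IMPOSSIBILITY RESULT FOR GENERAL NI PLANTS}
We now show that Assumption B cannot be replaced by the hypotheses of \cite{shi}, whichever protocol is used and whichever factors in time, gain and amplitude are allowed. Consider two identical planar integrators joined by one edge:
\begin{equation}\label{eq:psi}
\dot y_i=\psi(u_i)u_i,\qquad i=1,2.
\end{equation}
Here, $\psi:\mathbb R^2\to(0,\infty)$ is even, Lipschitz and constant outside a ball. These plants are nonlinear NI with zero storage, and $\dot e=2\psi(F)F$. Their outputs are their states, and a constant $y_i$ or $e$ forces a zero input. Hence, they satisfy Assumption A and all the plant assumptions (I, III, IV and V) of \cite{shi}.

\begin{theorem}\label{th:impossible}
Fix a protocol that is admissible with gain $\kappa$ for the plants (\ref{eq:psi}) and does not depend on $\psi$. For any $r,R,\kappa',T>0$, there is a $\psi$ for which this protocol has $T_\delta(r)\ge T$, while a static admissible protocol with gain $\kappa'$ has $T_\delta(R)\le1$.
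\end{theorem}
\begin{IEEEproof}
First take $\psi\equiv\mu:=1/(8\kappa T)$ and one initial condition with $\|e(0)\|=r$. By (\ref{eq:budget}), $\|F\|\le\kappa r$, so $\|e(T)\|\ge3r/4$. Since $F$ is $C^1$, the set $\Gamma=\{\pm F(t):0\le t\le T\}$ is compact and has finite length. Define
\begin{equation*}
\psi_M(u)=\mu+M\min\{1,\operatorname{dist}(u,\Gamma)\},\qquad M>0.
\end{equation*}
As $\psi_M=\mu$ on $\Gamma$, replacing $\psi$ by $\psi_M$ leaves this solution unchanged on $[0,T]$. Thus, $T_\delta(r)\ge T$ for every $M$.

For $\alpha\in[0,\pi/2)$, let $K_\alpha$ be the conjugate of $\operatorname{diag}\{1,1/2\}$ by the rotation through $\alpha$. Each nonzero orbit of $\dot x=-K_\alpha x$ lies on an eigenline of $K_\alpha$ or on a parabola whose axis has angle $\alpha$. Hence, two orbits belonging to different values of $\alpha$ meet in a finite set. Since $\Gamma$ has finite length, only countably many $\alpha$ can have an orbit that meets $\Gamma$ in positive length. Choose any other $\alpha$, and write $K=K_\alpha$.

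The protocol $F=-\kappa'Ke$ is admissible with gain $\kappa'$. Its solution from $e(0)=a$ is $e=\exp(-sK)a$, where $ds/dt=2\kappa'\psi_M(F)$. For $\|a\|=R$, we have $\|e\|\le\delta R$ once $s\ge s_\delta:=2\ln(1/\delta)$. This takes the time
\begin{equation*}
t_M(a)=\int_0^{s_\delta}\frac{ds}{2\kappa'\psi_M(\kappa'K\exp(-sK)a)}.
\end{equation*}
The argument of $\psi_M$ traverses an orbit with nonzero speed, so it lies outside $\Gamma$ for almost every $s$. By dominated convergence, $t_M(a)$ decreases to zero as $M\to\infty$. Each $t_M$ is continuous on the circle $\|a\|=R$. By Dini's theorem, $t_M\le1$ on this circle for large $M$.
\end{IEEEproof}

\section{ILLUSTRATIVE EXAMPLES}
Consider the plants $\dot y_i=\mu_iu_i^3$, $\mu_i>0$, from the example in \cite{shi}, on any connected graph. Measuring $e$, $F$ and $t$ in units of $R$, $\kappa R$ and $1/(\kappa^3R^2)$ shows that
\begin{equation*}
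\tau(\kappa,R)=\frac{\tau(1,1)}{\kappa^3R^2}.
\end{equation*}
We have $\tau(1,1)>0$ because bounded forces give bounded speeds. It is finite because $F=-a$ gives $\dot A=-a^T\dot e=\sum_i\mu_i(B^Ta)_i^4$, which is bounded away from zero on the unit sphere of $\mathcal R$. By Theorem~\ref{th:lower}, no admissible redesign of the controllers avoids a settling time of order $r^{-2}$ from a small initial disagreement $r$. By Theorem~\ref{th:main}, the controller (\ref{eq:ctrl}) with $\eta=0$ settles within $C_\delta(\tau(\kappa,r)+\theta)$, where $C_\delta$ is independent of the graph and the $\mu_i$.

Next, consider the flexible free bodies
\begin{equation*}
G_i(s)=\frac1{Ms^2}+\frac1{s^2+\Omega^2}.
\end{equation*}
Then $\lambda(\sigma)=\lambda_2G_i(\sigma)$, where $\lambda_2$ is the algebraic connectivity of the graph. If $\kappa\lambda_2\le\Omega^2/2$, then
\begin{equation*}
\sqrt{M/(2\kappa\lambda_2)}\le t_G(\kappa)\le\sqrt{M/(\kappa\lambda_2)},
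\end{equation*}
so the rigid mass sets the time scale. If $\kappa\lambda_2>\Omega^2$, then $t_G(\kappa)\le(\kappa\lambda_2-\Omega^2)^{-1/2}$ for every $M$, as the outputs can be aligned by deforming the bodies. Corollary~\ref{cor:opt} applies to both regimes with the same controller, although the flexible modes are undamped and unknown to it.

\section{CONCLUSION}
For translation invariant NI plants starting at rest, the transfer time bounds the settling time of every admissible OSNI protocol from below. For incrementally NI plants, one model-free controller meets this bound, up to its time constant and factors in time, gain and amplitude that depend only on the accuracy. For linear plants, the bound can be read from the network transfer function at real arguments. A change of gain is unavoidable in general, and the guarantee cannot be extended to all nonlinear NI plants. We have not determined the best dependence of the constants on the accuracy.

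\begin{thebibliography}{16}
\bibitem{lanzon} A.~Lanzon and I.~R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~4, pp. 1042--1046, 2008.

\bibitem{mabrok} M.~A. Mabrok, A.~G. Kallapur, I.~R. Petersen, and A.~Lanzon, ``Generalizing negative imaginary systems theory to include free body dynamics: Control of highly resonant structures with free body motion,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~10, pp. 2692--2707, 2014.

\bibitem{ghallab} A.~G. Ghallab, M.~A. Mabrok, and I.~R. Petersen, ``Extending negative imaginary systems theory to nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp. 2348--2353.

\bibitem{wang} J.~Wang, A.~Lanzon, and I.~R. Petersen, ``Robust cooperative control of multiple heterogeneous negative-imaginary systems,'' \emph{Automatica}, vol.~61, pp. 64--72, 2015.

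\bibitem{shi} K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free body motion,'' arXiv:2011.14610, 2020.

\bibitem{chen} Y.~Chen, K.~Shi, I.~R. Petersen, and E.~L. Ratnam, ``On the stability of networked nonlinear negative imaginary systems with applications to electrical power systems,'' arXiv:2406.01206, 2024.

\bibitem{khong} S.~Z. Khong, D.~Zhao, and A.~Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016, 2023.

\bibitem{manchester} K.~Shi and I.~R. Manchester, ``Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping,'' arXiv:2605.06097, 2026.

\bibitem{hao} H.~Hao and P.~Barooah, ``On achieving size-independent stability margin of vehicular lattice formations with distributed control,'' arXiv:1108.1844, 2011.

\bibitem{olshevsky} A.~Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.

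\bibitem{reid} T.~J. Reid, ``Free vibration and hysteretic damping,'' \emph{J. Royal Aeronautical Society}, vol.~60, p.~283, 1956.

\bibitem{caughey} T.~K. Caughey and A.~Vijayaraghavan, ``Free and forced oscillations of a dynamic system with `linear hysteretic damping' (non-linear theory),'' \emph{Int. J. Non-Linear Mechanics}, vol.~5, no.~3, pp. 533--555, 1970.

\bibitem{bountis} T.~Bountis, K.~Kaloudis, J.~Shena, C.~Skokos, and C.~Spitas, ``Energy transport in 1-dimensional oscillator arrays with hysteretic damping,'' arXiv:2111.10816, 2021.

\bibitem{higs} K.~Shi, N.~Nikooienejad, I.~R. Petersen, and S.~O.~R. Moheimani, ``A negative imaginary approach to hybrid integrator-gain system control,'' arXiv:2209.01759, 2022.

\bibitem{sleator} D.~D. Sleator and R.~E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol.~28, no.~2, pp. 202--208, 1985.

\bibitem{zames} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp. 89--108, 1968.
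\end{thebibliography}
\end{document}
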